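\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ens}{\mathrm{ens}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\sign}{sign}

\title{Deep Ensembles Are Not Bayesian for Any Prior,\\ and Can Be Better for It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep ensembles are a leading method for uncertainty quantification with neural networks, and two questions about them remain unresolved: whether they are a form of Bayesian inference, and why they often do better than methods designed to be Bayesian. Existing negative results leave open that ensembles are Bayesian for some unknown prior, or for a prior learned from the data. In this work we rule this out. We prove that every Bayesian method, whatever its prior and likelihood, obeys a stability law: slightly reweighting the input distribution barely changes its locally averaged log-loss learning curve. We then prove that ensembles of two-layer ReLU networks trained by plain gradient descent break this law, since an arbitrarily small reweighting can take them from chance level to nearly optimal log-loss. This has two consequences: $(i)$ no prior and likelihood give a posterior predictive that approximates these ensembles, and no empirical Bayes or variational objective reproduces their losses; and $(ii)$ if sparse noisy parities are hard to learn, there are i.i.d.\ classification problems on which these ensembles are nearly optimal while \emph{every} Bayesian method computable within a prescribed polynomial time is at chance level. Departing from Bayesian inference can thus be necessary for an efficient method to succeed.
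\end{abstract}

\section{Introduction}

A trained neural network does not come with a trustworthy account of its own uncertainty \citep{guo}. Bayesian neural networks (BNNs) supply one by averaging predictions over a posterior. Deep ensembles \citep{laksh} supply one by averaging over independent runs of gradient descent, and they often do better \citep{ovadia}. A natural reaction is that ensembles must be Bayesian after all. \citet{wilson} argue that they approximate the posterior average, \citet{mingard} report that gradient training behaves almost like a posterior sampler, and \citet{loaiza} show that an average of exact likelihood maximizers is an empirical Bayes posterior predictive. The last work also proposes the flexibility of the learned prior as a reason why ensembles win. Known results in the opposite direction concern a particular prior, family of priors, or objective \citep{lee,he,wild,alexander}.

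The answer affects how one should try to improve these methods. If trained ensembles were Bayesian for some prior, then identifying that prior would explain them, and more accurate inference under it would be the natural next step. If no such prior exists, then making a method more faithful to Bayes' rule may destroy what makes it work.

In this work we show that no such prior exists, and that ensembles can gain from this. Our approach is to compare two distributions with the same conditional law of the label, whose input densities agree up to a factor $1\pm\eta$. A sample from either one can be nested between two samples of almost the same size from the other. Since the marginal likelihood of discrete labels decreases as data are added, any Bayesian method must perform almost equally on the two (Proposition~\ref{prop:law}). Gradient descent is under no such constraint. We construct a pair for which it stays at a saddle on the first distribution, and on the second amplifies the reweighting exponentially, learns the relevant features, and reaches nearly optimal log-loss (Proposition~\ref{prop:ens}). Hence ensembles are far from every Bayesian method (Theorem~\ref{thm:not}). The first distribution is also computationally hard to learn. A Bayesian method inherits this hardness on the second distribution, and the ensemble does not (Theorem~\ref{thm:beat}).

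\paragraph{What is and is not claimed} Theorem~\ref{thm:not} is unconditional, while Theorem~\ref{thm:beat} uses a standard hardness assumption. Both are proved for two-layer ReLU networks with small random initialization, with all weights trained jointly by full-batch gradient descent for polynomially many steps. The distributions are constructed for the purpose, and we have not optimized the polynomial sizes. Ensembles may still be close to a posterior on particular problems, and we do not claim that our mechanism accounts for any specific benchmark.

\section{Background}\label{sec:background}

We consider binary classification. An example is a pair $\xi=(x,y)$ with $y\in\{\pm1\}$, a dataset $\D$ is a finite multiset of examples, and $\D+\xi$ is $\D$ with $\xi$ added. A model is any measurable family of label probabilities $p(y\mid\theta,x)\in(0,1)$ indexed by a space $\Theta$, with likelihood $p(\D\mid\theta)=\prod_{(x,y)\in\D}p(y\mid\theta,x)$. It need not be a neural network and need not be well specified.

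We describe each method by the loss $\ell(\xi\mid\D)\ge0$ that it incurs on $\xi$ after training on $\D$. If $\xi_1,\xi_2,\dots$ are i.i.d.\ from $P$ and $\D_n$ consists of the first $n$ of them, the expected test and training losses are
\begin{equation}
R_P(n)=\E\,\ell(\xi_{n+1}\mid\D_n),\qquad \widehat R_P(n)=\E\,\ell(\xi_{n+1}\mid\D_{n+1}).
\end{equation}
Always predicting $1/2$ has loss $\log 2$, which we call chance level. Whenever a method is defined by an optimization problem, we assume that a finite optimum is attained. Ties may be broken by any measurable rule, including a randomized one.

\subsection{Bayesian Neural Networks}

A \emph{Bayesian method} consists of a model and a prior $\pi$ on $\Theta$. Its marginal likelihood is $p_\pi(\D)=\E_{\theta\sim\pi}\,p(\D\mid\theta)$, its posterior predictive is $p_\pi(y\mid x,\D)=p_\pi(\D+\xi)/p_\pi(\D)$, and its loss is $\ell(\xi\mid\D)=-\log p_\pi(y\mid x,\D)$. This covers BNNs of any architecture, Gaussian process classifiers, and hierarchical and function-space priors.

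\subsection{Empirical Bayes}

An \emph{empirical Bayes method} consists of a model, a set $\Pi$ of priors, and an exponent $\beta\ge1$. It selects $\pi_\D\in\Pi$ to maximize $\E_{\theta\sim\pi}\,p(\D\mid\theta)^\beta$, forms $q_\D(d\theta)\propto p(\D\mid\theta)^\beta\pi_\D(d\theta)$, and incurs $\ell(\xi\mid\D)=-\log\E_{\theta\sim q_\D}\,p(y\mid\theta,x)$. The case $\beta=1$ is maximum marginal likelihood, and \citet{loaiza} take $\Pi$ to contain all priors. A single prior with $\beta>1$ gives a cold posterior \citep{wenzel}.

\subsection{Variational Inference}

A \emph{variational method} consists of a model, a set $\mathcal Q$ of distributions on $\Theta$, and an arbitrary penalty $\Omega$ \citep[cf.][]{knoblauch}. It selects $q_\D\in\mathcal Q$ to minimize
\begin{equation}\label{eq:vi}
\E_{\theta\sim q}[-\log p(\D\mid\theta)]+\Omega(q).
\end{equation}
We score it by the loss in its own objective, $\ell(\xi\mid\D)=\E_{\theta\sim q_\D}[-\log p(y\mid\theta,x)]$. The choice $\Omega(q)=\inf_{\pi\in\Pi}\mathrm{KL}(q\,\|\,\pi)$ gives the evidence lower bound with a fixed or learned prior. Restricting $\mathcal Q$ to point masses gives maximum likelihood with any regularizer.

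\subsection{Deep Ensembles}

Our networks are $f_\theta(x)=\sum_{j=1}^m a_j(w_j\cdot x)_+$ on $\R^d$, with $p(y\mid\theta,x)=1/(1+e^{-yf_\theta(x)})$. Let $\alpha=1/\log d$. Initially, each $w_j$ is uniform on the sphere of radius $\alpha/\sqrt m$ and each $a_j$ is uniform on $\{\pm\alpha/\sqrt m\}$, all independently. Training consists of $T/\gamma$ steps of gradient descent with step size $\gamma$ on the average negative log-likelihood, with the ReLU derivative at $0$ taken to be $0$.

A deep ensemble repeats this $M\ge1$ times independently on the same data, and its predictive $p_\ens$ is the average of the members' probabilities. It can be scored by $-\log p_\ens(y\mid x,\D)$ or, like a variational method, by the average loss of its members. Everything we prove about its losses $R^\ens$ and $\widehat R^\ens$ holds under both scores and for every $M$.

\section{How Reweighting the Data Separates Deep Ensembles from Bayes}\label{sec:result}

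We start from a property shared by the three Bayesian classes. It is the chain rule behind prequential analysis \citep{dawid} in the first case, and a form of the ``be the leader'' inequality \citep{kalai} in the other two.

\begin{observation}\label{obs}
For every Bayesian, empirical Bayes, or variational method there is a real function $V$ on datasets such that
\begin{equation}\label{eq:sandwich}
0\le\ell(\xi\mid\D+\xi)\le V(\D+\xi)-V(\D)\le\ell(\xi\mid\D).
\end{equation}
For Bayesian methods the last inequality is an equality.
\end{observation}
\begin{proof}
For an empirical Bayes method let $V(\D)=-\beta^{-1}\log\max_{\pi\in\Pi}\E_\pi\,p(\D\mid\theta)^\beta$, and write $p=p(y\mid\theta,x)$. Using $\pi_{\D+\xi}$ as a candidate prior for $\D$, and $\pi_\D$ as a candidate for $\D+\xi$, gives
\[
\beta^{-1}\log\E_{q_{\D+\xi}}[p^{-\beta}]\le V(\D+\xi)-V(\D)\le-\beta^{-1}\log\E_{q_\D}[p^\beta].
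\]
Jensen's inequality yields \eqref{eq:sandwich}. A Bayesian method is the case $\Pi=\{\pi\}$, $\beta=1$, where the equality holds by definition. For a variational method let $V(\D)$ be the minimum of \eqref{eq:vi}, and use $q_{\D+\xi}$ and $q_\D$ as candidates in the same way.
\end{proof}

So the losses of these methods are controlled by one increasing function that ignores the order of the data. This forces their learning curves to be stable. Because a learning curve can drop abruptly, we compare averages over two nearly equal windows of integer sample sizes,
\[
W=[N,2N),\qquad W_\eta=[n_1,n_2),\qquad n_1=\lceil(1+4\eta)N\rceil,\quad n_2=\lfloor(2-6\eta)N\rfloor .
\]

\begin{proposition}[Stability law]\label{prop:law}
Let $0<\eta\le1/12$ and $N\ge\eta^{-3}$, and suppose $1-\eta\le dP'/dP\le1+\eta$. Every Bayesian method satisfies
\begin{equation}\label{eq:law}
(1-11\eta)\avg_{n\in W_\eta}R_P(n)\le\avg_{n\in W}R_{P'}(n).
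\end{equation}
Every empirical Bayes or variational method satisfies \eqref{eq:law} with $\widehat R_P$ on the left. Both statements also hold with $P$ and $P'$ exchanged.
\end{proposition}
\begin{proof}
Let $s_1<s_2<\cdots$ be a rate-one Poisson process independent of the sequence $\xi_i\sim P$, and put $s_i'=s_i/\frac{dP'}{dP}(\xi_i)$. By the mapping theorem, the points $(\xi_i,s_i')$ form a Poisson process with intensity $P'(d\xi)\,ds$. Listing the examples in increasing order of $s_i'$ therefore gives an i.i.d.\ sequence from $P'$. Let $\D_n'$ be its first $n$ terms.

Let $c=(1-\eta)/(1+\eta)\ge1-2\eta$, so that $s_i<cs_j$ implies $s_i'<s_j'$. Consider the event
\[
\mathcal A=\{s_N<c\,s_{n_1+1},\ \ s_{n_2}<c\,s_{2N+1}\}.
\]
On $\mathcal A$, the new order puts every index above $n_1$ after all indices up to $N$, and every index up to $n_2$ before all indices above $2N$. Hence $\D_N'\subseteq\D_{n_1}\subseteq\D_{n_2}\subseteq\D_{2N}'$. Since $V$ is increasing,
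\[
\mathbf 1_{\mathcal A}\,\big(V(\D_{n_2})-V(\D_{n_1})\big)\le V(\D_{2N}')-V(\D_N').
\]
The event $\mathcal A$ is independent of $(\xi_i)$. Telescoping both sides and applying Observation~\ref{obs} gives
\[
\mathbb P(\mathcal A)\sum_{n\in W_\eta}\widehat R_P(n)\le\sum_{n\in W}R_{P'}(n),
\]
and for Bayesian methods the same holds with $R_P$ on the left.

Given $s_{n+1}$, the earlier arrival times are $n$ ordered uniform variables. So the two conditions defining $\mathcal A$ fail with probabilities $\mathbb P(\mathrm{Bin}(n_1,c)<N)$ and $\mathbb P(\mathrm{Bin}(2N,c)<n_2)$. Both $N/n_1$ and $n_2/(2N)$ are at most $1-3\eta$, and Hoeffding's inequality gives $\mathbb P(\mathcal A)\ge1-2e^{-2\eta^2N}\ge1-\eta^2$. Together with $n_2-n_1\ge(1-10\eta-2\eta^3)N$, this proves \eqref{eq:law}. We used only that any two values of $dP'/dP$ have ratio at least $c$, which is symmetric in $P$ and $P'$.
\end{proof}

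We next define the pair of distributions on which ensembles break this law. Fix $k\ge6$ with $k\equiv2\pmod 4$, a label noise rate $\tau\in(0,1/2)$, and an input noise level $\sigma\in(0,1]$. Let $d=b^2$ for a large integer $b$, and let $S\subset[b]$ have $k$ elements. Pair the $j$th smallest element $i$ of $S$ with the coordinate $i'=b+j$. Under $P=P_S$,
\begin{equation}
z\sim\mathrm{Unif}\big(\{\pm1\}^b\times\{0\}^{d-b}\big),\qquad g\sim\mathcal N(0,I_d),\qquad x=z+\sigma g,
\end{equation}
and $y$ is the parity $\chi(z)=\prod_{i\in S}z_i$ flipped with probability $\tau$. Here $z$, $g$ and the flip are independent. The reweighted distribution $P'=P_S'$ is defined by
\begin{equation}\label{eq:tilt}
\frac{dP'}{dP}=1+\eta\,h(x),\qquad h(x)=\sign\Big(\prod_{i\in S}x_i\cdot\sum_{i\in S}x_ix_{i'}\Big).
\end{equation}
Negating all the $x_{i'}$ shows that $\E_Ph=0$, so $P'$ is a probability distribution. It has the same law of $y$ given $x$ as $P$. Because of the flips, no predictor has test loss below $L_\tau=-\tau\log\tau-(1-\tau)\log(1-\tau)$ under either distribution.

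Our assumptions are as follows.

\begin{assumption}\label{ass:size}
The training time satisfies $\log^2d\le T\le d^{k/10}$. The width $m$, the sample size $n$, and $1/\gamma$ lie in $[d^4T^8,d^A]$, where $A$ is an arbitrary fixed constant.
\end{assumption}

\begin{assumption}\label{ass:hard}
For every $\tau\in(0,1/2)$ and $K$, the following holds for all sufficiently large $k$. Given uniform points of $\{\pm1\}^b$ labelled by the $\tau$-noisy parity of a uniformly random $k$-subset $S$, any randomized algorithm running in time $b^K$ outputs $S$ with probability at most $1/2$ for all large $b$.
\end{assumption}

Assumption~\ref{ass:size} only fixes the regime, and it allows any polynomial training time once $k$ is large. Assumption~\ref{ass:hard} is the usual conjecture that sparse noisy parities are hard to learn \citep{feldman}. Known algorithms take time $b^{\Omega(k)}$ \citep{valiant}. We use this assumption only in Theorem~\ref{thm:beat}.

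\begin{proposition}[Ensembles break the law]\label{prop:ens}
Fix $k$, $\tau$ and $\epsilon>0$. For every sufficiently small $\sigma>0$ there is $\eta_0>0$ such that, for every $\eta\in(0,\eta_0]$, all large $d$ and every $S$, Assumption~\ref{ass:size} implies
\begin{equation}
R^\ens_{P'}(n)\le L_\tau+\epsilon\qquad\text{and}\qquad \min\big\{R^\ens_P(n),\,\widehat R^\ens_P(n)\big\}\ge\log2-\epsilon .
\end{equation}
\end{proposition}

Section~\ref{sec:dynamics} is devoted to the proof. We now derive our two main results.

\begin{theorem}[Ensembles are not Bayesian for any prior]\label{thm:not}
For every $k$ as above and $\epsilon>0$ there are $\tau$, $\sigma$ and $\eta\le\epsilon$ with the following property. Let $d$ be large and let Assumption~\ref{ass:size} hold for all $n\in W$.
\begin{enumerate}[label=(\Alph*)]
\item For every Bayesian method there is $n\in W$ such that
\begin{equation}\label{eq:gap}
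R_{P'}(n)-R^\ens_{P'}(n)\ge\tfrac12\log2-\epsilon\qquad\text{or}\qquad R^\ens_P(n)-R_P(n)\ge\tfrac12\log2-\epsilon .
\end{equation}
In particular, $\E\,\big|\log p_\ens(y\mid x,\D_n)-\log p_\pi(y\mid x,\D_n)\big|\ge\frac12\log2-\epsilon$ for a fresh example, under $P$ or under $P'$.
\item For every empirical Bayes or variational method, \eqref{eq:gap} holds for some $n\in W$ with training losses in the second alternative.
\end{enumerate}
The method may be chosen with full knowledge of $N$, the pair $(P,P')$, and the training procedure.
\end{theorem}
\begin{proof}
Choose $\tau$ with $L_\tau\le\epsilon/2$, and apply Proposition~\ref{prop:ens} with $\epsilon/2$. Take $\eta$ small enough that also $\log2/(1-11\eta)\le\log2+\epsilon$. If $R_{P'}(n)\ge\frac12\log2$ for some $n\in W$, the first alternative holds. Otherwise Proposition~\ref{prop:law} gives $n\in W_\eta$ at which $R_P(n)$, or $\widehat R_P(n)$ in case (B), is at most $\frac12(\log2+\epsilon)$. The corresponding loss of the ensemble is at least $\log2-\epsilon/2$, so the second alternative holds.
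\end{proof}

For the second result, a method is a sequence of methods indexed by $d$. It may depend on everything except $S$. We call it \emph{$(K,\epsilon)$-tractable} if a randomized algorithm, given $\xi$ and any $\D$ of size at most $2N$, runs in time $d^K$ and returns a number in $[0,1]$ whose expected distance from $e^{-\ell(\xi\mid\D)}$ is at most $\epsilon/10$. For a Bayesian method this asks only for the posterior predictive to constant accuracy. We say a method \emph{does not memorize noise} if $\E\,e^{-\ell(\xi_{n+1}\mid\D_{n+1})}\le1/2+\epsilon/10$ for $n\in W$ when the labels under $P$ are replaced by fair coins.

\begin{theorem}[Ensembles can beat all tractable Bayesian methods]\label{thm:beat}
Suppose Assumption~\ref{ass:hard} holds. Let $T=\lceil\log^2d\rceil$, $m=1/\gamma=d^5$ and $N=d^7$. For every $K$, $\tau$ and $\epsilon>0$ there are $k$, $\sigma$ and $\eta$ such that every $(K,\epsilon)$-tractable Bayesian method satisfies, for all large $d$,
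\begin{equation}
\avg_S\,\avg_{n\in W}R_{P_S'}(n)\ge\log2-\epsilon,\qquad\text{whereas}\qquad\max_S\,\max_{n\in W}R^\ens_{P_S'}(n)\le L_\tau+\epsilon .
\end{equation}
The same holds for every $(K,\epsilon)$-tractable empirical Bayes or variational method that does not memorize noise.
\end{theorem}
\begin{proof}
Take $k$ large in terms of $K$ and $\tau$, and then rational $\sigma$ and $\eta\le\epsilon/55$ as in Proposition~\ref{prop:ens}. This gives the bound for the ensemble.

Given labelled points of $\{\pm1\}^b$, consider the following test. Pad the points with zeros and add noise $\sigma g$.\footnote{The method's algorithm reads at most $d^K$ bits of each input, and these bits can be sampled in polynomial time with negligible error.} Draw $n$ uniformly from $W_\eta$. Run the method's algorithm on $(\xi_{n+1},\D_n)$ in the Bayesian case and on $(\xi_{n+1},\D_{n+1})$ otherwise, and accept with probability equal to its output. The running time is a power of $b$ that depends only on $K$. If the labels are fair coins, the test accepts with probability at most $1/2+\epsilon/5+o(1)$. If they are a noisy parity, the constructed examples have law $P_S$.

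For random $S$, the two acceptance probabilities differ by $o(1)$. This is the standard search-to-decision argument. Randomly permuting the $b$ coordinates makes the acceptance probability the same for all $S$. Resampling coordinate $i$ in every example turns the labels into fair coins if $i\in S$, and preserves the distribution otherwise. A constant gap for infinitely many $b$ would therefore reveal $S$ after $O(b\log b)$ runs, contrary to Assumption~\ref{ass:hard}.

Thus, under $P_S$ and on average over $S$ and $n\in W_\eta$, the relevant value of $e^{-\ell}$ has mean at most $1/2+2\epsilon/5$. By Jensen's inequality, the average of $R_{P_S}(n)$ in the Bayesian case, and of $\widehat R_{P_S}(n)$ otherwise, is at least $\log2-4\epsilon/5$. Applying Proposition~\ref{prop:law} for each $S$ completes the proof.
\end{proof}

The ensemble in Theorem~\ref{thm:beat} is one fixed procedure. It does not know $k$, $\tau$, $\sigma$ or $\eta$, and it uses $O(d^{19})$ arithmetic operations per member however large the competitor's budget $d^K$ is. The competitor's difficulty is not a poor choice of prior: the true model with a uniform prior on $S$ learns both distributions, by enumerating $\binom bk$ subsets. The difficulty is that a Bayesian method cannot solve the easy problem $P'$ without also solving the hard problem $P$. Heuristics such as short Markov chains or locally optimized variational posteriors may well succeed on $P'$. The theorem says that when they do, they cannot be computing their nominal Bayesian target on both distributions.

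The condition on memorization holds whenever the functions $p(1\mid\theta,\cdot)$ have Rademacher complexity $o(1)$ at sample sizes of order $N$, because $e^{-\ell(\xi\mid\D)}\le\E_{q_\D}\,p(y\mid\theta,x)$. This includes every method built on the ensemble's own architecture, whose pseudodimension is $O(d^6\log d)$ \citep{bartlett}.

That condition cannot be dropped, and the reason clarifies the result of \citet{loaiza}. Clip each member's logit at $\pm\log\frac{1-\tau}\tau$, and enlarge the model with a lookup table that overrides the network at finitely many inputs. Storing the training labels makes every member an exact likelihood maximizer, so by their result the ensemble is now an empirical Bayes method with $\Pi$ unrestricted. The table almost surely affects no test prediction. Clipping does not increase a member's test loss, since the true logit lies in the clipped range, and predictions under $P$ remain near $1/2$. So Theorem~\ref{thm:not}(A) still applies. An ensemble can therefore be exactly empirical Bayes in this sense while its predictions are far from those of every fixed prior.

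\section{How Gradient Descent Exploits the Reweighting}\label{sec:dynamics}

We now prove Proposition~\ref{prop:ens}. Under $P$ the initialization is close to a very flat saddle. The reweighting gives this saddle unstable directions, along which some neurons escape in time $O(\log d)$. The parity itself then drives their growth, and a symmetry forces the network to fit all $2^k$ sign patterns equally well.

\subsection{Preliminary Estimates}

Expectations are under $P'$, with $P$ being the case $\eta=0$. We apply the density \eqref{eq:tilt} to the latent variables as well, so the label flip remains independent of $(z,g)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm, and note that $\|e\cdot x\|\le2$ for unit vectors $e$. Constants $C$ may change from line to line and depend on $k,\tau,\epsilon,\sigma,\eta,A$, but never on $d$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability smaller than every power of $1/d$. By Hoeffding's inequality in Hilbert space \citep{pinelis}, an average of $m$ i.i.d.\ vectors of norm at most $B$ is within $B\log d/\sqrt m$ of its mean w.o.p.

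Multiply all weights by $\sqrt m$ and write $\theta_j=(a_j,w_j)$. The network and its size are then
\[
f(x)=\frac1m\sum_ja_j(w_j\cdot x)_+,\qquad\nu=\frac1{2m}\sum_j|\theta_j|^2 .
\]
We use the same notation when the average is over a distribution of neurons. Define
\begin{align*}
L(f)&=\E\log(1+e^{-yf}),&\rho_f&=\frac y{1+e^{yf}}=\frac{y-\tanh(f/2)}2,\\
G_f(w)&=\E[\rho_f\,(w\cdot x)_+],&F_f(a,w)&=\big(G_f(w),\,a\nabla G_f(w)\big).
\end{align*}
Here $\nabla G_f(w)=\E[\rho_f\mathbf 1\{w\cdot x>0\}x]$ and $G_f(w)=w\cdot\nabla G_f(w)$. Hats denote the corresponding sample averages. Gradient descent is the iteration $\theta_j\leftarrow\theta_j+\gamma\widehat F_f(\theta_j)$. We write $G$ and $F$ when $f\equiv0$. Note that $|\rho_f|\le1$ and $\rho_ff\le1/2$. Also, moving a neuron from $\theta$ to $\tilde\theta$ changes $a(w\cdot x)_+$ by at most $2(|\theta|+|\tilde\theta|)|\theta-\tilde\theta|$ in $L^2$.

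\begin{lemma}\label{lem:reg}
Let $f$ and $\tilde f$ be networks, and let $f$ have size $\nu$.
\begin{enumerate}[label=(\alph*)]
\item We have $\|f\|\le2\nu$, $|\nabla G_f|\le2$, and $|\nabla G_f-\nabla G_{\tilde f}|\le\|\tanh(f/2)-\tanh(\tilde f/2)\|\le\|f-\tilde f\|$. Hence $|F_f(\theta)-F_{\tilde f}(\theta)|\le|\theta|\,\|f-\tilde f\|$.
\item On the unit sphere, $\nabla G_f$ is $C$-Lipschitz and $\nabla G_f-\nabla G$ is $C\nu$-Lipschitz.
\item If $|\tilde a|\le2|\tilde w|$, then $|F_f(\theta)-F_f(\tilde\theta)|\le C|\theta-\tilde\theta|$. The same holds for $F_f-F$ with constant $C\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the Cauchy--Schwarz inequality. For (b), let $\omega,\tilde\omega$ be unit vectors at angle $\vartheta$, and let $\mathcal B$ be the event that $\omega\cdot x$ and $\tilde\omega\cdot x$ have different signs. Split $x=x_\parallel+x_\perp$ along a plane containing $\omega$ and $\tilde\omega$. Under $P$ and given $z$, the two parts are independent Gaussians, and $\mathcal B$ says that $x_\parallel$ lies in a double wedge of angle $\vartheta$. For a unit vector $e$, polar coordinates give
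\begin{align*}
\E_P\big[\mathbf 1_{\mathcal B}(1+(e\cdot x)^2)\mid z\big]
&\le C\big(1+(e\cdot z_\perp)^2\big)\,\vartheta\int_0^\infty(1+r^2)\,r\,e^{-(r-|z_\parallel|)^2/(2\sigma^2)}\,dr\\
&\le C\vartheta\big(1+(e\cdot z_\perp)^2\big)(1+|z_\parallel|)^3 .
\end{align*}
Projections of $z$ on unit vectors have bounded moments, and $dP'/dP\le2$. Hence $\E[\mathbf 1_{\mathcal B}(1+(e\cdot x)^2)]\le C\vartheta$. This bounds both $\E[\mathbf 1_{\mathcal B}|e\cdot x|]$ and $\E[\mathbf 1_{\mathcal B}|e\cdot x||e'\cdot x|]$ by $C\vartheta$ for unit $e,e'$. The first bound and $|\rho_f|\le1$ give the first claim. The second bound and $|\tanh(f/2)|\le\frac1m\sum_j|a_j||w_j\cdot x|$ give the second. Part (c) follows because $\nabla G_f(w)$ depends only on $w/|w|$, and $\big|w/|w|-\tilde w/|\tilde w|\big|\le2|w-\tilde w|/|\tilde w|$.
\end{proof}

The next lemma shows that training almost descends the population loss. Let $\hat s^2=\|\widehat\E xx^\top\|_\op$ and $\delta=1/(dT^2)$.

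\begin{lemma}\label{lem:gd}
The final value of $L$ has second moment at most $CT^2$. W.o.p., $\hat s\le C$ and throughout training:
\begin{enumerate}[label=(\alph*)]
\item $|\widehat F_f(\theta_j)-F_f(\theta_j)|\le\delta|\theta_j|$ for all $j$;
\item $L(f)$ never exceeds its value at an earlier step by more than $3/(dT)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $|\widehat F_f(\theta)|\le\hat s|\theta|$, one step increases $\nu$ by at most $2\gamma\widehat\E[\rho_ff]+\gamma^2\hat s^2\nu\le\gamma+\gamma^2\hat s^2\nu$. Thus $\nu\le(1+T)e^{\gamma T\hat s^2}$ always. The inputs are uniformly sub-Gaussian and $n\ge d$, so $\hat s\le C(1+t/\sqrt n)$ with probability at least $1-2e^{-t^2}$ \citep[Chapter~4]{vershynin}. As $\gamma T\to0$ and $L\le\log2+2\nu$, the moment bound follows. Moreover, w.o.p.\ $\hat s\le C$ and $\nu\le3T$ throughout.

For (a), fix a coordinate $i$ and truncate the factor $x_i$ at $\pm\log d$. W.o.p.\ this changes no sample value, and it changes expectations by less than any power of $1/d$. Networks of size at most $3T$ have Rademacher complexity at most $CT\sqrt{d/n}$, and halfspace indicators at most $C\sqrt{d/n}$. Write the product of $\rho_f$ and an indicator as a difference of squares and apply the contraction inequality. This shows that the functions $\rho_f\mathbf 1\{w\cdot x>0\}x_i$ have complexity at most $CT\log d\sqrt{d/n}$. By symmetrization and McDiarmid's inequality, w.o.p.\ their sample means are uniformly within the same order of their expectations. Combining the $d$ coordinates gives
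\[
\sup_{\nu\le3T,\;w}|\nabla\widehat G_f(w)-\nabla G_f(w)|\le CT\,d\log d/\sqrt n\le\delta,
\]
which implies (a).

For (b), a step changes $a^2-|w|^2$ by $\gamma^2\big((w\cdot\nabla\widehat G_f)^2-a^2|\nabla\widehat G_f|^2\big)\le-\gamma^2|\nabla\widehat G_f|^2(a^2-|w|^2)$. Since $\gamma\hat s\le1$, the inequality $|a_j|\le|w_j|$ persists. In the inner product $\frac1m\sum_j\theta_j\cdot\tilde\theta_j$, the negative gradient of $L$ is $(F_f(\theta_j))_j$. By Lemma~\ref{lem:reg}, along a step it changes by at most $CT$ times the distance travelled. A step therefore increases $L$ by at most
\[
\frac1m\sum_j\Big(-\gamma F_f(\theta_j)\cdot\widehat F_f(\theta_j)+CT\gamma^2|\widehat F_f(\theta_j)|^2\Big)\le\frac\gamma{2m}\sum_j|\widehat F_f(\theta_j)-F_f(\theta_j)|^2\le3\gamma T\delta^2,
\]
where we used $CT\gamma\le1/2$. Summing over at most $T/\gamma$ steps gives (b).
\end{proof}

We now record the symmetries of the data. For $i\in S$, let $O_i$ negate the coordinate $x_i$ and the coordinates $x_{j'}$ with $j\in S\setminus\{i\}$. This negates both factors in \eqref{eq:tilt}, so $(x,y)\mapsto(O_ix,-y)$ preserves $P'$. Let $I=\{i,i':i\in S\}$. Since $k$ is even, composing all $k$ of these maps negates $x_I$ and fixes $y$. Negating any coordinate outside $I$ also preserves $P'$, as does permuting the pairs $(x_i,x_{i'})$.

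For a unit vector $\omega$, write $u=\omega_I$ and $v=\omega_{[b]\setminus S}$. With $Z$ an independent standard normal,
\begin{equation}\label{eq:Gamma}
G(\omega)=\Gamma(u,v):=\tfrac12\,\E\Big[y\,\big(u\cdot x_I+v\cdot z_{[b]\setminus S}+\sigma\sqrt{1-|u|^2}\,Z\big)_+\Big].
\end{equation}
We have $\Gamma=\Gamma_0+\eta\Gamma_1$, where $\Gamma_0$ and $\Gamma_1$ do not depend on $\eta$ and $|\Gamma_1|\le1$. The gradient of $G$ on the sphere is
\[
X(\omega)=\nabla G(\omega)-G(\omega)\omega=\nabla\Gamma-(\omega\cdot\nabla\Gamma)\,\omega,
\]
where $\nabla\Gamma$ is padded with zeros. Its $u$- and $v$-components depend only on $(u,v)$, and we call them $U(u,v)$ and $Y(u,v)$. Let $J$ be the matrix exchanging $u_i$ and $u_{i'}$ for each $i\in S$.

\begin{lemma}\label{lem:saddle}
There is $\kappa>0$, independent of $\eta$ and $d$, such that $\nabla_u^2\Gamma(0,0)=\lambda J$ with $\lambda=\eta\kappa$. For all unit $\omega$ we have $|\nabla G(\omega)|\le C|u|$. If $|u|\le1/2$, then
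\begin{equation}\label{eq:local}
\|\partial_uU(u,v)\|_\op,\ \|\nabla^2G(\omega)\|_\op\le\lambda+C(|u|+|v|),\qquad|U(u,v)-U(u,0)|+|Y(u,v)|\le C|u||v| .
\end{equation}
Under $P$ we have in addition $|G(\omega)|\le C|u|^k$ and $|\nabla G(\omega)|\le C|u|^{k-1}$.
\end{lemma}
\begin{proof}
Let $\phi(t,s)=\E(t+sZ)_+$. Its derivatives of each positive order are bounded for $s\in[\sigma/2,\sigma]$. Integrating out $Z$ in \eqref{eq:Gamma} shows that, for $|u|\le1/2$, the derivatives of $\Gamma_0$ and $\Gamma_1$ up to order three have operator norms bounded independently of $d$ and $\eta$. By the symmetries, $\Gamma$ is even in $u$, even in $v$, and zero at $u=0$.

As $\E y=0$, we have $\nabla_u^2\Gamma(0,0)=\E[y\,x_Ix_I^\top]/(2\sqrt{2\pi}\sigma)$. An entry of this matrix vanishes unless its monomial is negated by every $O_i$, which leaves only the monomials $x_ix_{i'}$. These entries are equal by permutation symmetry. Since $\E[y\mid x]=(1-2\tau)\prod_{i\in S}\tanh(x_i/\sigma^2)$ has the sign of $\prod_{i\in S}x_i$,
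\[
\E\Big[y\sum_{i\in S}x_ix_{i'}\Big]=\eta\,\E_P\Big[\big|\E[y\mid x]\big|\cdot\Big|\sum_{i\in S}x_ix_{i'}\Big|\Big].
\]
The last expectation is positive, which proves the first claim.

It follows that $\nabla\Gamma(0,v)=0$, that $U(0,v)$, $Y(0,v)$ and $Y(u,0)$ vanish, and that $\partial_uU(0,0)=\lambda J$. Taylor's theorem gives the bounds on $U$, $Y$ and $\nabla G$, the last being trivial for $|u|>1/2$. By homogeneity, $\nabla^2G(\omega)$ is the compression of $\nabla^2\Gamma+(\Gamma-\omega\cdot\nabla\Gamma)I_d$ to $\omega^\perp$. Since $\nabla^2\Gamma(0,0)=\lambda J\oplus0$, its bound follows too.

Finally, $\Gamma_0=\frac{1-2\tau}2\E[\chi(z)\phi(\omega\cdot z,\sigma)]$. Expand $\phi$ and $\partial_t\phi$ in powers of $\omega_S\cdot z_S$. As $\chi$ is orthogonal to all polynomials in $z_S$ of degree below $k$, we get $|\Gamma_0|\le C|u|^k$ and $|\nabla\Gamma_0|\le C|u|^{k-1}$.
\end{proof}

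\subsection{Training Without the Reweighting}

\begin{lemma}\label{lem:fail}
Under $P$, w.o.p.\ every neuron stays within $\alpha/\sqrt d$ of its initial value throughout training.
\end{lemma}
\begin{proof}
W.o.p.\ the conclusions of Lemma~\ref{lem:gd} hold, every initial direction $w_j/|w_j|$ has all coordinates at most $\log d/\sqrt d$ in absolute value, and the initial network has $L^2$ norm at most $1/(dT)$.

Suppose the claim holds up to some step. Until then every neuron has $|u|\le d^{-2/5}$, so Lemma~\ref{lem:saddle} gives $|\E[yf]|=|\frac2m\sum_ja_jG(w_j)|\le Cd^{-2k/5}$. We also have
\[
L(f)=\log2+\E\log\cosh(f/2)-\tfrac12\E[yf],\qquad\tfrac12\tanh^2t\le\log\cosh t\le\tfrac12t^2 .
\]
Comparing $L$ with its initial value through Lemma~\ref{lem:gd}(b) gives $\|\tanh(f/2)\|\le C(1/(dT)+d^{-k/5})$. Lemmas~\ref{lem:reg}(a), \ref{lem:gd}(a) and \ref{lem:saddle} then give $|\widehat F_f(\theta_j)|\le C\alpha(1/(dT)+d^{-k/5})$. The total displacement, including the next step, is at most $C\alpha(d^{-1}+d^{-k/10})$. This is less than $\alpha/\sqrt d$ because $k\ge6$, which completes the induction.
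\end{proof}

\subsection{Training With the Reweighting}

Now let $\eta>0$. We first study gradient flow at infinite width and sample size. Draw $\theta_0$ from the initial law of a neuron, conditioned on all coordinates of $w_0/|w_0|$ being at most $\log d/\sqrt d$ in absolute value. Write $\langle\cdot\rangle$ for the average over $\theta_0$, and consider
\begin{equation}\label{eq:flow}
\dot\theta_t=F_{f_t}(\theta_t),\qquad f_t(x)=\langle a_t(w_t\cdot x)_+\rangle .
\end{equation}
By Lemma~\ref{lem:reg}, Picard iteration in the supremum norm over $\theta_0$ gives a unique local solution. It preserves $|a_t|=|w_t|$ and satisfies $|\frac d{dt}\log|a_t||\le2$, so it exists for all time. Its size is $\nu_t=\langle a_t^2\rangle$.

Suppose a sign change $O$ is such that $(x,y)\mapsto(Ox,\pm y)$ preserves $P'$. Then $(a,w)\mapsto(\pm a,Ow)$ preserves the initial law and maps solutions to solutions. Uniqueness gives $f_t(Ox)=\pm f_t(x)$ and hence $G_{f_t}(Ow)=\pm G_{f_t}(w)$. In particular, $G_{f_t}$ is even in $u$ and in $v$. On the noiseless points $z$, the map $O_i$ just flips bit $i$, so there is a scalar $\mu_t$ with
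\begin{equation}\label{eq:margin}
f_t(z)=\mu_t\,\chi(z)\qquad\text{for all }z\in\{\pm1\}^b\times\{0\}^{d-b}.
\end{equation}

In terms of $\omega=w/|w|$, the flow reads
\begin{equation}\label{eq:polar}
\tfrac d{dt}\log|a|=\sign(a)\,G_{f_t}(\omega),\qquad\dot\omega=\sign(a)\big(X(\omega)+E_t(\omega)\big),
\end{equation}
where $E_t$ is the spherical gradient of $G_{f_t}-G$. By Lemma~\ref{lem:reg}, $|E_t|\le2\nu_t$ and $E_t$ is $C\nu_t$-Lipschitz. Its $u$-component is odd in $u$ and its $v$-component is odd in $v$, so they are at most $C\nu_t|u|$ and $C\nu_t|v|$ respectively. With Lemma~\ref{lem:saddle} this gives
\begin{equation}\label{eq:odes}
\big|\tfrac d{dt}\log|a|\big|\le C(|u|+\nu_t),\qquad|\dot u-\sign(a)U(u,0)|\le C(|v|+\nu_t)|u|,\qquad|\dot v|\le C(|u|+\nu_t)|v|,
\end{equation}
where the last two bounds require $|u|\le1/2$. Set $t_d=(\log d)/(2\lambda)$.

\begin{lemma}[Escape]\label{lem:escape}
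There is $c_0\in(0,1)$, depending only on $k$ and $\tau$, with the following property. For every $\sigma$, every sufficiently small $\eta>0$ and all large $d$, there is a time $t_0\le t_d+C$ such that:
\begin{enumerate}[label=(\alph*)]
\item for $t\le t_0$, we have $\nu_t\le C\alpha^2$ and every neuron has $|a_t|\le\log^Cd$;
\item for $t\le t_-:=t_0-\frac2\lambda\log\log d$, we have $|u_t|+|v_t|=o(1)$ uniformly over neurons;
\item a fraction at least $1/C$ of the neurons has $a_{t_0}\ge\alpha/C$ and $G(\omega_{t_0})\ge3c_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{A reference trajectory.} By permutation symmetry, the equation $\dot{\bar u}=U(\bar u,0)$ preserves the plane where $\bar u_i=r_1/\sqrt k$ and $\bar u_{i'}=r_2/\sqrt k$ for all $i\in S$. On this plane $\Gamma_0=\Psi(r_1)$ depends only on $r_1$. Use $s_+=(s+|s|)/2$ and $|s|=\frac1\pi\int_\R(1-\cos ts)t^{-2}dt$. Since $k\equiv2\pmod4$, we obtain for $r>0$
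\[
\Psi(r)=\frac{1-2\tau}{4\pi}\int_\R\sin^k\!\Big(\frac{rt}{\sqrt k}\Big)e^{-\sigma^2t^2/2}\,\frac{dt}{t^2}
=r\,\frac{1-2\tau}{4\pi}\int_\R\sin^k\!\Big(\frac t{\sqrt k}\Big)e^{-\sigma^2t^2/(2r^2)}\,\frac{dt}{t^2}.
\]
Thus $\Psi'(r)>0$, and $\Psi(r)$ decreases in $\sigma$. Define $5c_0$ as the value of $\Psi(1/4)$ when $\sigma=1$. For $|\bar u|\le1/2$ the planar equations are
\[
\dot r_1=(1-r_1^2)\Psi'(r_1)+\eta\big(\kappa r_2+O(|\bar u|^2)\big),\qquad
\dot r_2=-r_1r_2\Psi'(r_1)+\eta\big(\kappa r_1+O(|\bar u|^2)\big),
\]
with implied constants independent of $\eta$ and $d$. Start from $r_1=r_2=d^{-1/2}$.

Take $r_*\le1/16$ small, independently of $\eta$. While $0<r_1\le r_*$, the trajectory stays in the cone $0\le r_2\le2r_1$. Indeed, $\dot r_2>0$ when $r_2=0$, and $\dot r_2-2\dot r_1\le\eta(-3\kappa r_1+O(r_1^2))<0$ when $r_2=2r_1$. In the cone, $r=r_1+r_2$ satisfies $\dot r\ge\lambda r(1-C'r)$ with $C'$ independent of $\eta$, and we may assume $3C'r_*\le1/2$. Integrating shows that $r_1$ reaches $r_*$ by time $t_d+C$.

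On $[r_*,1/4]$, the function $(1-r_1^2)\Psi'(r_1)$ has a positive lower bound independent of $\eta$, and $|r_2|$ increases at rate at most $O(\eta)$. For small $\eta$, therefore, $r_1$ reaches $1/4$ at a time $t_0\le t_d+C$, with $|r_2|\le1/4$ throughout. Taking also $\eta\le c_0$, we conclude that
\begin{equation}\label{eq:ref}
|\bar u_t|\le0.4\quad\text{for }t\le t_0,\qquad\Gamma(\bar u_{t_0},0)\ge\Psi(1/4)-\eta\ge4c_0 .
\end{equation}

\emph{Bounds for every neuron.} Consider any interval $[0,t']\subseteq[0,t_0]$ on which $\nu_t\le\alpha^{3/2}$, so that $\int_0^{t'}\nu_t\,dt=o(1)$. For a neuron, put $\zeta=\max(1,\sqrt d\,|u_0|)\le C\log d$ and $B_t=\zeta e^{\lambda(t-t_d)}$. Initially $|u_0|\le B_0$ and $|v_0|\le d^{-1/4}\log d$. Let $c\le1/4$ be a small constant. As long as $B_t\le c$, $|u_t|\le2B_t$ and $|v_t|\le d^{-1/5}$, equations \eqref{eq:local} and \eqref{eq:odes} give
\[
|u_t|\le B_t\exp\Big(C\int_0^t(|u_s|+|v_s|+\nu_s)\,ds\Big)\le B_t\,e^{2Cc/\lambda+o(1)}<2B_t,\qquad|v_t|\le C|v_0|<d^{-1/5}.
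\]
By continuity these bounds hold whenever $B_t\le c$. When $B_t>c$ we simply use $|u_t|\le1$. Hence on all of $[0,t']$,
\begin{equation}\label{eq:envelope}
|u_t|\le C\min(1,B_t),\qquad\int_0^t|u_s|\,ds\le C(1+\log\zeta),\qquad\big|\log(|a_t|/\alpha)\big|\le C(1+\log\zeta).
\end{equation}
Each moment of $\zeta$ is bounded independently of $d$, so $\nu_t\le C\alpha^2<\alpha^{3/2}$. By continuity we may take $t'=t_0$. This proves (a). It also proves (b), since $B_t\le C/\log d$ for $t\le t_-$.

\emph{Neurons near the reference trajectory.} For a small constant $c'>0$, consider the neurons with $a_0>0$ and $|u_0-\bar u_0|\le c'/\sqrt d$. They form a fraction bounded away from zero, because $\sqrt d\,u_0$ converges in law to a standard Gaussian on $\R^{2k}$. They have $\zeta\le2$, so \eqref{eq:envelope} gives $a_{t_0}\ge\alpha/C$ and $|u_t|\le Ce^{\lambda(t-t_d)}$. The latter bound holds for $\bar u_t$ by the same argument. While $|u_t|\le1/2$, we have $|v_t|\le C|v_0|\le\alpha^2$, and so
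\[
\tfrac d{dt}|u_t-\bar u_t|\le\big(\lambda+Ce^{\lambda(t-t_d)}\big)|u_t-\bar u_t|+C\alpha^2e^{\lambda(t-t_d)} .
\]
Gr\"onwall's inequality gives $|u_t-\bar u_t|\le Ce^{\lambda(t-t_d)}(c'+\alpha^2t)\le Cc'+o(1)$ for $t\le t_0$, with $C$ independent of $c'$. For small $c'$, \eqref{eq:ref} shows that $|u_t|$ stays below $1/2$ and that $G(\omega_{t_0})\ge3c_0$. This proves (c).
\end{proof}

It is essential for the next lemma that $c_0$ depends on neither $\sigma$ nor $\eta$.

\begin{lemma}[Fitting]\label{lem:fit}
Let $\sigma$ be sufficiently small in terms of $k,\tau,\epsilon$, and let $\eta$ be as in Lemma~\ref{lem:escape}. For large $d$ there is a time $t_*\le t_0+C\log\log d$ such that $L(f_t)\le L_\tau+\epsilon/2$ for $t\ge t_*$, and $\nu_t\le C$ for $t\le t_*+1$.
\end{lemma}
\begin{proof}
\emph{The escaped neurons take over.} While $t\ge t_0$ and $\nu_t\le\alpha$, each neuron from Lemma~\ref{lem:escape}(c) satisfies
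\[
\tfrac d{dt}G(\omega_t)=X\cdot(X+E_t)\ge-|E_t|^2/4\ge-\alpha^2 .
\]
If also $t\le t_0+\log d$, then $G_{f_t}(\omega_t)\ge3c_0-3\alpha\ge2c_0$. By \eqref{eq:polar}, $\nu_t\ge C^{-1}\alpha^2e^{4c_0(t-t_0)}$. So $\nu_t$ reaches $\alpha$ within time $(\log(1/\alpha)+C)/(4c_0)$ of $t_0$, and in that period $\log\nu_t$ rises by at least $\log(1/\alpha)-C$. The mean value theorem gives $t_1\le t_0+C\log\log d$ such that $\dot\nu_{t_1}\ge2c_0\nu_{t_1}$ and $\nu_t\le\alpha$ for $t\le t_1$.

\emph{The loss falls by a constant.} Let $\Delta=\log2-L(f_t)$. From \eqref{eq:flow}, $\dot\nu=2\,\E[\rho_{f_t}f_t]\le1$. Moreover,
\begin{equation}\label{eq:energy}
0\le\Delta-\frac{\dot\nu}2\le\frac{\|f_t\|^2}8\le\frac{\nu^2}2,\qquad\dot\Delta=\langle|\dot\theta|^2\rangle\ge\frac{\langle\theta\cdot\dot\theta\rangle^2}{\langle|\theta|^2\rangle}=\frac{\dot\nu^2}{2\nu}.
\end{equation}
The first chain follows by expanding the logistic loss around $yf_t$, since its second derivative lies in $[0,1/4]$. While $\dot\nu\ge0$, these inequalities give
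\[
\frac d{dt}\frac\Delta\nu\ge\frac{\dot\nu}{\nu^2}\Big(\frac{\dot\nu}2-\Delta\Big)\ge-\frac{\dot\nu}2 .
\]
So $\Delta/\nu+\nu/2$ is nondecreasing, and it is at least $c_0$ at time $t_1$. Therefore $\dot\nu/(2\nu)\ge\Delta/\nu-\nu/2\ge c_0-\nu$. It follows that $\dot\nu\ge c_0\nu$ from $t_1$ until $\nu=c_0/2$. This happens at a time $t_2\le t_1+C\log\log d$, and then $\Delta\ge\dot\nu/2\ge c_0^2/4$.

\emph{The loss becomes nearly optimal.} Let $\psi(\mu)=(1-\tau)\log(1+e^{-\mu})+\tau\log(1+e^\mu)$, the loss of the logit $\mu\chi(z)$. This function is strictly convex and coercive, with $\psi(0)=\log2$ and minimum $L_\tau$. Hence there is $c_1=c_1(k,\tau,\epsilon)>0$ such that
\begin{equation}\label{eq:c1}
L_\tau+\epsilon/4\le\psi(\mu)\le\log2-c_0^2/8\quad\Longrightarrow\quad|\mu\psi'(\mu)|\ge2c_1 .
\end{equation}
By \eqref{eq:margin}, $\E|f_t(x)-\mu_t\chi(z)|\le\sigma\langle|a_t|\,\E|w_t\cdot g|\rangle\le\sigma\nu_t$, where we used $(1+\eta)\sqrt{2/\pi}\le1$. The logistic loss is $1$-Lipschitz and $s\mapsto s/(1+e^s)$ is $2$-Lipschitz, so
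\begin{equation}\label{eq:onedim}
|L(f_t)-\psi(\mu_t)|\le\sigma\nu_t,\qquad|\dot\nu_t/2+\mu_t\psi'(\mu_t)|\le2\sigma\nu_t .
\end{equation}
Put $s_*=e^{1/c_1^2}$ and $t_*=t_2+s_*$, and require $2\sigma(1+s_*)\le\min(c_1,\epsilon/4,c_0^2/8)$. This condition involves only $k,\tau,\epsilon$. Since $\dot\nu\le1$, we have $\nu_{t_2+s}\le1+s$, which gives the claimed bound on $\nu_t$.

Suppose $L(f_t)>L_\tau+\epsilon/2$ on all of $[t_2,t_*]$. Then \eqref{eq:c1} and \eqref{eq:onedim} give $|\dot\nu_t|\ge2c_1$ there. By \eqref{eq:energy}, $\Delta$ increases by at least $2c_1^2\log(1+s_*)>\log2$, which is impossible. As $L(f_t)$ is nonincreasing, the lemma follows.
\end{proof}

It remains to return to finite width, data and step size. Errors grow exponentially over a time of order $\log d$, so we need the sharp rate $\lambda$ to keep the exponents in Assumption~\ref{ass:size} independent of $k$ and $\eta$.

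\begin{lemma}[Tracking]\label{lem:track}
With $\sigma$ and $\eta$ as in Lemma~\ref{lem:fit}, the network trained on $P'$ has $L\le L_\tau+\epsilon/2+o(1)$ w.o.p.
\end{lemma}
\begin{proof}
Condition on the overwhelming event that all initial neurons satisfy the coordinate bound used in \eqref{eq:flow}. Let $\tilde\theta_j(t)$ solve \eqref{eq:flow} from the $j$th initial neuron. These trajectories are i.i.d. By Lemma~\ref{lem:escape}(a) and $|\frac d{dt}\log|a||\le2$, they satisfy $|\tilde a_j|\le\log^Cd$ up to time $t_*+1$. Hoeffding's inequality and a union bound show that w.o.p., at all times $t\le t_*+1$ that are multiples of $\gamma$,
\[
\Big\|\frac1m\sum_j\tilde a_j(\tilde w_j\cdot x)_+-f_t\Big\|\le\frac1d,\qquad\Big|\frac1m\sum_j\tilde a_j^2-\nu_t\Big|\le\frac1d .
\]
Let $\theta_j$ and $f$ be the gradient descent neurons and network after $t/\gamma$ steps, and let $e_t=\max_j|\theta_j-\tilde\theta_j|/|\tilde a_j|$. Assume inductively that $e_t\le d^{-1/4}$. Then
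\begin{equation}\label{eq:close}
\|f-f_t\|\le C(\nu_te_t+1/d).
\end{equation}
Passing from $\widehat F_f(\theta_j)$ to $F_f(\theta_j)$, then to $F_{f_t}(\theta_j)$, and then to $F_{f_t}(\tilde\theta_j)$, Lemmas~\ref{lem:gd}(a) and \ref{lem:reg} give
\[
|\widehat F_f(\theta_j)-F_{f_t}(\tilde\theta_j)|\le|\tilde a_j|\,(\Lambda_te_t+C/d)
\]
with $\Lambda_t\le C$.

For $t\le t_-$ we may take $\Lambda_t=\lambda+o(1)$. Indeed, $\nu_t=o(1)$, so \eqref{eq:close} and the term $F_{f_t}-F$ contribute $o(1)$ to $\Lambda_t$. On the segment from $\tilde\theta_j$ to $\theta_j$ we have $|a|/|w|=1+o(1)$, and $|u|+|v|=o(1)$ by Lemma~\ref{lem:escape}(b). So by Lemma~\ref{lem:saddle} the Jacobian of $F$, namely
\[
\begin{pmatrix}0&\nabla G(w)^\top\\ \nabla G(w)&a\nabla^2G(w)\end{pmatrix},
\]
has norm at most $\lambda+o(1)$ there.

By Lemma~\ref{lem:reg}, the flow differs from its Euler step by at most $C\gamma^2|\tilde a_j|$ over one step. In that step $|\tilde a_j|$ changes by a factor $1+O(\gamma)$, and by \eqref{eq:odes} this improves to $1+o(1)\gamma$ for $t\le t_-$. Absorbing this factor into $\Lambda_t$, we obtain $e_{t+\gamma}\le(1+\gamma\Lambda_t)e_t+C\gamma/d$. Since $e_0=0$ and $t_*-t_-\le C\log\log d$,
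\[
e_t\le\frac{C\log d}d\exp\big((\lambda+o(1))\,t_d+C\log\log d\big)=d^{-1/2+o(1)}\qquad\text{for }t\le t_*+1 .
\]
This closes the induction. By \eqref{eq:close} and Lemma~\ref{lem:fit}, $L(f)\le L_\tau+\epsilon/2+o(1)$ at the first step after time $t_*$. That step occurs during training, because $t_*\le C\log d$ and $T\ge\log^2d$. Lemma~\ref{lem:gd}(b) preserves the bound until training ends.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ens}]
Under $P'$, Lemma~\ref{lem:track} and the second moment bound in Lemma~\ref{lem:gd} show that each member has expected test loss at most $L_\tau+\epsilon/2+o(1)$. By Jensen's inequality, so does $p_\ens$.

Under $P$, Lemma~\ref{lem:fail} gives $\nu\le C\alpha^2$ w.o.p. Hence both $\E|f|\le2\nu$ and $\widehat\E|f|\le\hat s\nu$ are $o(1)$ w.o.p. The expected probability that a member assigns to the label of a fresh example is therefore $1/2+o(1)$, and by exchangeability the same holds for a training example. By linearity it holds for $p_\ens$ as well. Jensen's inequality now bounds the test and training losses below by $\log2-o(1)$ under both scores.
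\end{proof}

\section{Relationship to Existing Work}\label{sec:related}

\paragraph{Bayesian accounts of ensembles} Our starting point is the work of \citet{loaiza}. Their equivalence concerns exact likelihood maximizers and is consistent with our results, as discussed in Section~\ref{sec:result}. Theorem~\ref{thm:not}(B) shows that no choice of priors, variational family or likelihood extends it to the networks that training actually returns. Theorem~\ref{thm:beat} exhibits an advantage of ensembles that prior flexibility cannot supply. \citet{lee} and \citet{he} observed that ensembles in the neural tangent regime generally lack a Gaussian process posterior interpretation, and \citet{wild} distinguished ensembles from variational and Bayesian inference through their gradient flows. In contrast, we treat all priors and likelihoods at once, rule out approximation as well as equality, and work at finite width with feature learning. Modified ensembles can target a posterior \citep{he,dangelo}. Theorem~\ref{thm:beat} shows that doing so accurately and efficiently on all data has a cost.

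\paragraph{Gradient descent as a sampler or regularizer} The hypothesis that gradient descent resembles posterior sampling has been examined empirically by \citet{mingard} and \citet{pakman}. The closest rigorous separation we know is due to \citet{alexander}, who show in wide matrix factorization that sampling from standard priors conditioned on fitting the data generalizes worse than gradient descent. \citet{dauber} and \citet{vardi} rule out implicit regularizers for specific convex problems and small ReLU networks. \citet{ryabko} constructs sequence prediction problems on which all priors over a given class are suboptimal, whereas we allow any model and use i.i.d.\ data. Testing a predictor against a prior-free consequence of Bayes' rule is also the approach of \citet{falck}, who use martingale properties to study language models.

\paragraph{Helpful input distributions} The idea that changing the input distribution makes parities learnable by neural networks is not ours; see \citet{daniely}, \citet{malach}, \citet{cornacchia} and \citet{medvedev}. Their proofs use specially designed models or training schedules, and their distributions are not uniformly close in density to the hard one. Our argument needs a density ratio arbitrarily close to one, joint training on the empirical log-loss, and nearly optimal probabilities under label noise. Proposition~\ref{prop:ens} provides these. Its proof draws on the mean-field description of wide networks \citep{mei,chizat}, on its symmetries \citep{hajjar}, on the small-initialization analysis of XOR by \citet{glasgow}, and on the normalized margin argument of \citet{lyu}. Failure of gradient methods on uniform parities is well known in other settings \citep[e.g.][]{shoshani}.

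\paragraph{Computation and coherence} \citet{finzi} show that identities of information theory, including invariance to the order of factorization, fail for computationally bounded observers. Theorem~\ref{thm:beat} is in this spirit. It also differs from the familiar fact that particular posteriors are hard to compute. On the problems $P'$, which are easy for gradient descent, every prior with a useful posterior predictive is hard to compute with on nearby data.

\section{Conclusions}\label{sec:conclusion}

We proved a stability law for Bayesian methods, with versions for empirical Bayes and variational inference, and showed that ensembles trained by gradient descent violate it. No prior therefore accounts for their predictions in general. Under a standard hardness assumption, the same violation lets them solve problems on which every tractable Bayesian method is at chance level. Extending the analysis to deeper networks and to training until interpolation remains open. Since the stability law involves only learning curves, it also gives a way to test on real data whether a method is Bayesian, without having to guess its prior.

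\begin{thebibliography}{99}\small

\bibitem[Alexander et~al.(2025)]{alexander} Y.~Alexander, Y.~Slutzky, Y.~Ran-Milo, and N.~Cohen. Do neural networks need gradient descent to generalize? A theoretical study. arXiv:2506.03931, 2025.

\bibitem[Bartlett et~al.(2019)]{bartlett} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 2019.

\bibitem[Chizat and Bach(2018)]{chizat} L.~Chizat and F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.

\bibitem[Cornacchia et~al.(2025)]{cornacchia} E.~Cornacchia, D.~Mikulincer, and E.~Mossel. Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443, 2025.

\bibitem[D'Angelo and Fortuin(2021)]{dangelo} F.~D'Angelo and V.~Fortuin. Repulsive deep ensembles are Bayesian. \emph{NeurIPS}, 2021.

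\bibitem[Daniely and Malach(2020)]{daniely} A.~Daniely and E.~Malach. Learning parities with neural networks. \emph{NeurIPS}, 2020.

\bibitem[Dauber et~al.(2020)]{dauber} A.~Dauber, M.~Feder, T.~Koren, and R.~Livni. Can implicit bias explain generalization? Stochastic convex optimization as a case study. \emph{NeurIPS}, 2020.

\bibitem[Dawid(1984)]{dawid} A.~P. Dawid. Statistical theory: The prequential approach. \emph{Journal of the Royal Statistical Society A}, 1984.

\bibitem[Falck et~al.(2024)]{falck} F.~Falck, Z.~Wang, and C.~Holmes. Is in-context learning in large language models Bayesian? A martingale perspective. \emph{ICML}, 2024.

\bibitem[Feldman et~al.(2009)]{feldman} V.~Feldman, P.~Gopalan, S.~Khot, and A.~K. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. \emph{SIAM Journal on Computing}, 2009.

\bibitem[Finzi et~al.(2026)]{finzi} M.~Finzi, S.~Qiu, Y.~Jiang, P.~Izmailov, J.~Z. Kolter, and A.~G. Wilson. From entropy to epiplexity: Rethinking information for computationally bounded intelligence. arXiv:2601.03220, 2026.

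\bibitem[Glasgow(2024)]{glasgow} M.~Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity: A case study in the XOR problem. \emph{ICLR}, 2024.

\bibitem[Guo et~al.(2017)]{guo} C.~Guo, G.~Pleiss, Y.~Sun, and K.~Q. Weinberger. On calibration of modern neural networks. \emph{ICML}, 2017.

\bibitem[Hajjar and Chizat(2023)]{hajjar} K.~Hajjar and L.~Chizat. On the symmetries in the dynamics of wide two-layer neural networks. \emph{Electronic Research Archive}, 2023.

\bibitem[He et~al.(2020)]{he} B.~He, B.~Lakshminarayanan, and Y.~W. Teh. Bayesian deep ensembles via the neural tangent kernel. \emph{NeurIPS}, 2020.

\bibitem[Kalai and Vempala(2005)]{kalai} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 2005.

\bibitem[Knoblauch et~al.(2022)]{knoblauch} J.~Knoblauch, J.~Jewson, and T.~Damoulas. An optimization-centric view on Bayes' rule: Reviewing and generalizing variational inference. \emph{JMLR}, 2022.

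\bibitem[Lakshminarayanan et~al.(2017)]{laksh} B.~Lakshminarayanan, A.~Pritzel, and C.~Blundell. Simple and scalable predictive uncertainty estimation using deep ensembles. \emph{NeurIPS}, 2017.

\bibitem[Lee et~al.(2019)]{lee} J.~Lee, L.~Xiao, S.~Schoenholz, Y.~Bahri, R.~Novak, J.~Sohl-Dickstein, and J.~Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. \emph{NeurIPS}, 2019.

\bibitem[Loaiza-Ganem et~al.(2025)]{loaiza} G.~Loaiza-Ganem, V.~Villecroze, and Y.~Wang. Deep ensembles secretly perform empirical Bayes. arXiv preprint, 2025.

\bibitem[Lyu and Li(2020)]{lyu} K.~Lyu and J.~Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020.

\bibitem[Malach et~al.(2021)]{malach} E.~Malach, P.~Kamath, E.~Abbe, and N.~Srebro. Quantifying the benefit of using differentiable learning over tangent kernels. \emph{ICML}, 2021.

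\bibitem[Medvedev et~al.(2026)]{medvedev} M.~Medvedev, I.~Attias, E.~Cornacchia, T.~Misiakiewicz, G.~Vardi, and N.~Srebro. Positive distribution shift as a framework for understanding tractable learning. arXiv:2602.08907, 2026.

\bibitem[Mei et~al.(2018)]{mei} S.~Mei, A.~Montanari, and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS}, 2018.

\bibitem[Mingard et~al.(2021)]{mingard} C.~Mingard, G.~Valle-P\'erez, J.~Skalse, and A.~A. Louis. Is SGD a Bayesian sampler? Well, almost. \emph{JMLR}, 2021.

\bibitem[Ovadia et~al.(2019)]{ovadia} Y.~Ovadia et~al. Can you trust your model's uncertainty? Evaluating predictive uncertainty under dataset shift. \emph{NeurIPS}, 2019.

\bibitem[Pakman et~al.(2026)]{pakman} A.~Pakman, L.~Kreimer, and Y.~Berchenko. Revisiting the volume hypothesis. arXiv:2606.31282, 2026.

\bibitem[Pinelis(1994)]{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 1994.

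\bibitem[Ryabko(2016)]{ryabko} D.~Ryabko. Things Bayes can't do. arXiv:1610.08239, 2016.

\bibitem[Shoshani and Shamir(2025)]{shoshani} I.~Shoshani and O.~Shamir. Hardness of learning fixed parities with neural networks. arXiv:2501.00817, 2025.

\bibitem[Valiant(2015)]{valiant} G.~Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{Journal of the ACM}, 2015.

\bibitem[Vardi and Shamir(2021)]{vardi} G.~Vardi and O.~Shamir. Implicit regularization in ReLU networks with the square loss. \emph{COLT}, 2021.

\bibitem[Vershynin(2018)]{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wenzel et~al.(2020)]{wenzel} F.~Wenzel et~al. How good is the Bayes posterior in deep neural networks really? \emph{ICML}, 2020.

\bibitem[Wild et~al.(2023)]{wild} V.~D. Wild, S.~Ghalebikesabi, D.~Sejdinovic, and J.~Knoblauch. A rigorous link between deep ensembles and (variational) Bayesian methods. \emph{NeurIPS}, 2023.

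\bibitem[Wilson and Izmailov(2020)]{wilson} A.~G. Wilson and P.~Izmailov. Bayesian deep learning and a probabilistic perspective of generalization. \emph{NeurIPS}, 2020.

\end{thebibliography}

\end{document}
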